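# A Short Proof of Global Stability for the Continuous Analog of the OS-EM Algorithm with Balanced Subsets

Claude

*Autonomous unpublished manuscript*

Tateishi, Yamaguchi, Abou Al-Ola, and Yoshinaga introduced a cyclically switched differential equation as a continuous analog of the ordered-subsets expectation-maximization (OS-EM) algorithm. Their main theorem states that, under generalized subset balance, a unique positive solution of the projection equations is asymptotically stable. We give a short, self-contained proof, including convergence from every positive initial image. Jensen's inequality is applied once, to a convex function chosen so that every ray contributes exactly zero. The resulting line also yields positivity of the solutions and their second theorem, on the decrease of the cross-entropy when there is one subset. Under the same hypotheses, convergence extends to every switching signal that uses each subset for an infinite total time. An example shows that this condition on the signal cannot be dropped.

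## 1. Introduction

In emission tomography, the maximum-likelihood expectation-maximization algorithm [1] multiplies each pixel by an average of the ratios of measured to predicted projections. The OS-EM algorithm [2] takes this average over one subset of the rays at a time. For consistent data it converges under subset balance [2] and under the generalization due to Byrne [3]. The underlying fact, that an EM step reduces a Kullback-Leibler (KL) divergence from a solution, goes back to [4, 5].

Tateishi et al. [6] proposed a continuous-time image reconstruction (CIR) system corresponding to OS-EM, following earlier work on switched systems with KL Lyapunov functions [7]. Related reconstruction methods appear in [8, 9]. The only proof of their stability theorem [6, Theorem 2] known to us is the original one. It first establishes positivity by an invariance argument. It then splits the derivative of a weighted KL-divergence into two sums and applies three estimates for the logarithm, after which the sums cancel. A separate calculation treats the cross-entropy [6, Theorem 3]. The derivative is only semidefinite in general, so convergence requires a further invariance argument of the kind found in [10–12], which is not given in [6].

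In this paper, we keep the Lyapunov function of [6] and the usual EM averaging weights, but apply Jensen's inequality to

$$g_j(s)=(x_js-e_j)\log s,$$

where $x$ is the current image and $e$ is the solution. The forward projection of these functions along a ray vanishes when $s$ is the ratio of measured to predicted data on that ray. One line therefore replaces both calculations in [6], and no separate positivity argument is needed. Its equality case gives convergence by LaSalle's argument [10], which we write out. Apart from Jensen's inequality, we use only compactness and the basic existence, uniqueness, and continuous dependence theory of smooth differential equations.

The proof in [6] closes by asserting asymptotic stability for arbitrary switching signals. Read literally, this is false, because a signal may neglect some of the data. We prove it for signals that use every subset for an infinite total time. This is a continuous-time counterpart of the theorem of Elsner, Koltracht, and Neumann on paracontractions [13], and it is not needed for the main theorem.

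## 2. System Description

Let $R_+$ and $R_{++}$ be the sets of nonnegative and positive reals. Given $y\in R_{++}^I$ and $A\in R_+^{I\times J}$, we seek an image $x$ with $y=Ax$. Partition the row indices into subsets $B^1,\dots,B^M$, and let $A^m$ and $y^m$ be the corresponding parts of $A$ and $y$. For $x\in R_{++}^J$, put

$$\lambda_j=\Big(\sum_{i=1}^I A_{ij}\Big)^{-1},\quad \lambda_j^m=\Big(\sum_{i\in B^m}A_{ij}\Big)^{-1},\quad p_i=\frac{y_i}{(Ax)_i},\quad r_j^m=\sum_{i\in B^m}\lambda_j^mA_{ij}\,p_i. \tag{1}$$

As is implicit in [6], $A$ has no zero row and no $A^m$ has a zero column, so these quantities are defined. Note that $r_j^m$ is a convex combination of the ratios $p_i$, $i\in B^m$.

In coordinates, the $m$th subsystem of the CIR system [6, (4)] is

$$\frac{dx_j}{dt}=x_j\log r_j^m,\qquad j=1,\dots,J. \tag{2}$$

Its vector field is smooth on $R_{++}^J$ and vanishes wherever $A^mx=y^m$. Given $0=t^0<t^1<\dots<t^M=\tau$, *cyclic switching* activates the $m$th subsystem on $[k\tau+t^{m-1},k\tau+t^m)$ for $k=0,1,\dots$. Solutions start at $x^0\in R_{++}^J$ and are continuous at the switching times. The *generalized subset balance* condition [3] is that there are constants $\delta^m>0$ with

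$$\lambda_j^m=\delta^m\lambda_j\qquad\text{for all } j \text{ and } m. \tag{3}$$

For $z\in R_{++}^J$, define the weighted KL-divergence

$$V_z(x)=\sum_{j=1}^J\lambda_j^{-1}\Big(z_j\log\frac{z_j}{x_j}+x_j-z_j\Big). \tag{4}$$

As $x_j$ runs through $(0,\infty)$, the $j$th term falls from $\infty$ to $0$ at $x_j=z_j$ and then rises to $\infty$. Hence the sublevel sets $\{V_z\le c\}$, $c>0$, are compact neighborhoods of $z$ in $R_{++}^J$, and they shrink to $z$ as $c\to0$. We write $D^m$ for the derivative of a function along the $m$th subsystem.

## 3. Theoretical Results

We first establish the inequality on which all the results rest.

**Proposition 1.** *Assume (3), and let $z\in R_{++}^J$ satisfy $A^mz=y^m$. Then $D^mV_z(x)\le0$ for all $x\in R_{++}^J$, with equality only if $A^mx=y^m$.*

*Proof.* Fix $x$ and put $g_j(s)=(x_js-z_j)\log s$ for $s>0$. This function is strictly convex, since $g_j''(s)=x_j/s+z_j/s^2$. By $\log s\le s\log s$, and then by Jensen's inequality and (3),

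$$D^mV_z(x)=\sum_j\frac{(x_j-z_j)\log r_j^m}{\lambda_j}\;\le\;\sum_j\frac{g_j(r_j^m)}{\lambda_j}\;\le\;\delta^m\sum_{i\in B^m}\sum_jA_{ij}\,g_j(p_i)=0, \tag{5}$$

because each inner sum equals $\big((Ax)_i\,p_i-y_i\big)\log p_i=0$.

Equality in the first estimate forces $r_j^m=1$ for all $j$. Equality in the second forces $p_i=r_j^m$ whenever $i\in B^m$ and $A_{ij}>0$. As no row is zero, the two together give $p_i=1$ for all $i\in B^m$. $\square$

The main theorem of [6] follows, in its global form.

**Theorem 2.** *Assume (3), and suppose that $y=Ax$ has a unique solution $e$ in $R_{++}^J$. Under cyclic switching, every solution of (2) with $x^0\in R_{++}^J$ exists and stays positive for all $t\ge0$, and $V_e$ is nonincreasing along it. The equilibrium $e$ is globally asymptotically stable: it is stable, and every such solution converges to it.*

*Proof.* By Proposition 1, $V_e$ is nonincreasing along solutions, so no solution leaves a sublevel set of $V_e$. These sets are compact in $R_{++}^J$, which gives existence and positivity for all time. They are neighborhoods shrinking to $e$, which gives stability.

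Let $P$ be the continuous map $x^0\mapsto x(\tau)$, and let $z\in R_{++}^J$ be a cluster point of the sequence $x(k\tau)=P^k(x^0)$. Then $P(z)$ is also a cluster point, so

$$V_e(P(z))=V_e(z)=\lim_{t\to\infty}V_e(x(t)).$$

Thus $V_e$ is constant during the first cycle of the solution starting at $z$. Proposition 1 gives $A^1z=y^1$, so that solution rests at $z$ until the second subsystem begins. Repeating the argument gives $A^mz=y^m$ for every $m$. Hence $z=e$, the limit above is zero, and $x(t)\to e$. $\square$

This completes the proof of the main theorem. The second theorem of [6] concerns the cross-entropy

$$W(x)=\sum_{i=1}^I\big(y_i\log p_i+(Ax)_i-y_i\big).$$

It is already contained in (5), in a sharper form.

**Theorem 3.** *If $M=1$ and $e\in R_{++}^J$ satisfies $Ae=y$, then along every solution of (2) with $x^0\in R_{++}^J$,*

$$\frac{dV_e}{dt}\le\frac{dW}{dt}\le0.$$

*Proof.* Condition (3) holds with $\delta^1=1$. Since $\partial W/\partial x_j=(1-r_j^1)/\lambda_j$, we have

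$$-\frac{dW}{dt}=\sum_j\frac{x_j(r_j^1-1)\log r_j^1}{\lambda_j}.$$

This is exactly the gap in the first inequality of (5) with $z=e$, so it lies between $0$ and $-dV_e/dt$. $\square$

We finally consider a general *switching signal*, that is, any piecewise constant choice of the active subsystem with finitely many switches in each bounded interval. No lower bound on the time between switches is imposed. As in the classical convergence proofs [4, 5], we center a second divergence at a cluster point. Adding it to the first controls the subsets whose equations the cluster point fails to satisfy.

**Theorem 4.** *Assume (3), let $e\in R_{++}^J$ satisfy $Ae=y$, and fix any switching signal. Then $e$ is stable, and every solution with $x^0\in R_{++}^J$ converges to a point $z\in R_{++}^J$ such that $A^mz=y^m$ for each $m$ that is active for an infinite total time. In particular, if every $m$ is active for an infinite total time and $e$ is the only positive solution of $y=Ax$, then $e$ is globally asymptotically stable.*

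*Proof.* The first paragraph of the proof of Theorem 2 applies unchanged. Thus $e$ is stable, $x(t)$ has a cluster point $z\in R_{++}^J$ as $t\to\infty$, and $V_e(x(t))$ decreases to $V_e(z)$. The function $U=V_z+V_e-V_e(z)$ therefore satisfies

$$0\le V_z(x(t))\le U(x(t)),\qquad \liminf_{t\to\infty}U(x(t))=0. \tag{6}$$

If $A^mz=y^m$, Proposition 1 gives $D^mU\le0$ everywhere. Otherwise it gives $D^mU(z)=D^mV_e(z)<0$, because $\nabla V_z(z)=0$. By continuity, there is $c>0$ such that $D^mU\le0$ on $\{V_z\le c\}$ for every $m$. By (6), $U(x(t))$ is below $c$ at some time and cannot increase while it is below $c$. It consequently tends to zero, and $x(t)\to z$.

If $A^mz\ne y^m$, then $D^mV_e(x(t))$ is bounded above by a negative constant for all large $t$. Since $V_e(x(t))$ is nonnegative and nonincreasing, the $m$th subsystem can be active only for a finite total time. $\square$

## 4. Example

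The following system shows why Theorem 4 needs a condition on the signal. Take

$$A=\begin{pmatrix}1&1\\1&0\\0&1\end{pmatrix},\qquad y=\begin{pmatrix}2\\1\\1\end{pmatrix},\qquad B^1=\{1\},\quad B^2=\{2,3\}.$$

The unique solution is $e=(1,1)^\top$, and (3) holds with $\delta^1=\delta^2=2$. The two subsystems are

$$\frac{dx_j}{dt}=x_j\log\frac{2}{x_1+x_2}\qquad\text{and}\qquad\frac{dx_j}{dt}=-x_j\log x_j.$$

The first is at rest on the whole segment $x_1+x_2=2$, so no common Lyapunov function has a negative definite derivative along both subsystems. Moreover, $u=\log(x_1/x_2)$ satisfies $du/dt=0$ in the first subsystem and $du/dt=-u$ in the second. Hence

$$u(t)=u(0)\exp(-T(t)),$$

where $T(t)$ is the time spent in the second subsystem up to $t$. If $x_1^0\neq x_2^0$, convergence to $e$ requires $T(t)\to\infty$. Visiting both subsets infinitely often is not sufficient.

## 5. Concluding Remarks

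For balanced subsets and a unique positive solution, the single line (5) and a cluster point argument prove global asymptotic stability of the cyclic CIR system. The same line gives positivity, the decrease of the cross-entropy when $M=1$, and convergence for every signal that uses each subset for an infinite total time. The Lyapunov function, the averaging weights, and the use of cluster points come from earlier work. The simplification lies in the choice of the convex function $g_j$.
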